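# On the Expected Number of Regions of Piecewise Linear Neural Networks with Few Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous and piecewise-linear (CPWL) neural network (NN) of depth $L$, width $W$, and activation complexity $\kappa$ has at most $(\kappa W)^{dL}$ linear regions on a $d$-dimensional domain. Goujon, Etemadi, and Unser showed that, under two assumptions on its random layers, its expected number of knots along any path is at most linear in $L$. We determine what these assumptions imply for the number of regions. For pointwise activations, $d\ge2$, and $\kappa\ge4$, the largest possible growth rate per layer of the expected number of regions is
$$(\kappa W)^{d-1}\sqrt{\log W},$$
up to a factor that depends only on $d$. The lower bound is built on a Besicovitch set, and the matching upper bound on a Kakeya-type inequality. We also obtain exponential growth with high probability, exponential growth in expectation for ReLU NNs, and the worst-case exponent $d$ for a bivariate activation with independent Gaussian parameters.

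## 1 Introduction

A NN with CPWL activations splits its domain into regions on which it is affine. The number of these regions is a common measure of expressiveness, and it has been studied in two ways.

- *The maximal number of regions.* It is exponential in depth for ReLU NNs [9, 13, 14] and Maxout NNs [10]. For arbitrary CPWL activations, Goujon, Etemadi, and Unser [4] bound it by $(\kappa W)^{dL}$.

- *The expected number of regions.* Hanin and Rolnick [5, 6] proved bounds that are polynomial in the number of neurons for ReLU NNs, and Tseran and Montúfar [15] did so for Maxout NNs. The region bounds in [6, 15] assume bounded conditional densities for the biases and control of all moments of the gradients. More recently, Özkan and Hirsch derived Kac–Rice formulas for Gaussian ReLU NNs [12]. They also studied exponential growth for random 1D tent maps [11], whose slopes are close to 2.

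The stochastic framework of [4] covers every CPWL activation and needs very little. The layers are independent, each neuron has a bounded expected knot density along paths, and the first moment of the directional derivatives of a layer is at most $D_0$. For $D_0=1$, the expected knot density of the NN is then at most linear in depth. Knot density is introduced in [4, Section 4] as a tractable substitute for the expected number of regions, whose estimation is left aside.

We carry out this estimation under the same assumptions. Our contributions are the following.

1. A construction of NNs that satisfy the assumptions with $D_0=1$ and whose expected number of regions grows by a factor of order $(\kappa W)^{d-1}\sqrt{\log W}$ per layer. No polynomial bound therefore holds in any dimension $d\ge2$.
2. A matching upper bound for all pointwise activations. The two bounds determine the growth rate as a function of $\kappa\ge4$, $W$, and $D_0$.
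3. Examples showing that exponential growth does not require rare events, that it occurs for ReLU NNs, and that the upper bound fails for bivariate activations.

Section 2 gives the model and two geometric tools. Section 3 contains the matching bounds and Section 4 the further examples. All proofs are in the appendices.

## 2 Mathematical Preliminaries

Throughout, $W\ge d\ge2$ and norms are Euclidean unless indicated otherwise. The symbols $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.1 Layers and Regions

A *layer* is a CPWL map $f\colon\mathbb R^W\to\mathbb R^W$, and its components are its *neurons*.

**Definition 1.** A CPWL map is *pointwise* if each component has the form $x\mapsto\phi_k(\langle w_k,x\rangle)$, with $\phi_k\colon\mathbb R\to\mathbb R$ CPWL. Biases are absorbed in $\phi_k$. The map has *complexity* $\kappa$ if each $\phi_k$ changes slope at most $\kappa-1$ times. Its *walls* are the hyperplanes $\langle w_k,x\rangle=t$, where $w_k\neq0$ and $\phi_k$ changes slope at $t$.

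This class contains the layers of ReLU and deepspline NNs. We write $F_L=f_L\circ\cdots\circ f_1$ and count regions on the cube
$$\Omega=[0,1]^d\times\{0\}^{W-d}.$$
Let $R_L$ be the smallest size of a convex partition of $\Omega$ on whose regions $F_L$ is affine. Let $\rho_L$ be the number of distinct affine pieces of $F_L|_\Omega$. Then $\rho_L\le R_L$, and $R_L\le(\kappa W)^{dL}$ for layers of complexity $\kappa$ [4, Section 3.3]. We prove lower bounds for $\rho_L$ and upper bounds for $R_L$, so that our results apply to both notions of region.

As in [4, 9, 14], our examples use sawtooth functions. The function $\mathrm{sw}_K$ interpolates linearly the values $0,1,0,1,\ldots$ at $0,\frac1K,\ldots,1$ and is constant on either side of $[0,1]$. It has $K+2$ linear intervals. For even $K$, it vanishes outside $[0,1]$.

### 2.2 Admissible Random Layers

The knots of a CPWL function along a polygonal path are the points at which its set of active affine pieces changes. The knot density is their number divided by the length of the path.

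**Definition 2.** A random layer $f$ is *$(\lambda_0,D_0)$-admissible* if

- (i) the expected knot density of each neuron along each polygonal path is at most $\lambda_0$;
- (ii) $\mathbb E\|D_uf(x)\|\le D_0$ for all $x\in\mathbb R^W$ and all unit vectors $u$, where $D_u$ is the one-sided directional derivative.

The layers $f_1,f_2,\ldots$ are always independent copies of $f$. These are the assumptions of the theorem in [4, Section 4.3], which states that, along every polygonal path,
$$\mathbb E[\text{knot density of }F_L]\le\lambda_0W\sum_{\ell=0}^{L-1}D_0^\ell.\tag{1}$$
The neurons of one layer are allowed to depend on each other.

### 2.3 Overlap of Slabs

Suppose that each neuron varies only inside a thin slab. When a path crosses the slabs one after the other, the variations add up in the length of its image. When the slabs overlap, they add up only in the Euclidean sense. The next two lemmas measure how much longer an exceptional path can become than a typical one.

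**Lemma 1 (Besicovitch family).** Let $n=2^m$ with $m\ge0$. There are real numbers $\alpha_0,\ldots,\alpha_{n-1}$ such that the measure $\mu(y)$ of the union of the intervals
$$I_k(y)=\Big[\frac kn,\frac{k+1}n\Big]+\alpha_ky,\qquad 0\le k<n,$$
satisfies
$$\mu(y)\le\frac{60}{m+1}\Big(|y|+\frac1{|y|}\Big)\quad\text{for all }y\ne0.$$

This is a variant of the binary-digit construction of Besicovitch sets [1, 8, 16], adapted to give a bound on the whole line.

**Lemma 2 (Length of the image of a segment).** Let $e\ge1$, let $B$ be the unit ball of $\mathbb R^e$, and let $f\colon\mathbb R^e\to\mathbb R^W$ be pointwise. Every segment $\gamma$ in $B$ satisfies
$$\operatorname{len}(f\circ\gamma)\le C_e\sqrt{\log W}\int_{2B}\|Df(x)\|_{\mathrm F}\,dx,$$
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

The constant depends neither on the number of knots nor on their spacing. The proof builds on Córdoba's $L^2$ method [3]. A loss that is logarithmic in the number of arbitrary directions is familiar from the work of Katz [7] on maximal operators. We obtain it by charging each pair of directions to the smaller of two clusters, an idea from well-separated pair decompositions [2]. Both lemmas are proved in Appendix A.

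## 3 Largest Expected Number of Regions for Pointwise Activations

In this section, we set
$$q=(\kappa W)^{d-1}\sqrt{\log W}.$$
The proofs are in Appendix B.

### 3.1 Lower Bound

**Theorem 1.** Let $\kappa\ge4$ and $D_0>0$. There is a $(\kappa/\pi,D_0)$-admissible pointwise layer of complexity $\kappa$ such that, for all $L$,
$$\mathbb E[\rho_L]\ge\Big(c_d\min\{D_0q,\ (\kappa W)^d\}\Big)^L.$$

The neurons of this layer share one sawtooth activation. Their slabs form $d$ thin Besicovitch families, which cross at a random point. Near that point, the slabs of each family are disjoint and produce about $(\kappa W)^d$ regions with large images. Elsewhere they overlap, so that the expected derivative is only of order $\kappa W/\sqrt{\log W}$. The layer is switched on with the largest probability that this estimate and (ii) allow.

### 3.2 Upper Bound

The counterpart of (1) for regions is as follows.

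**Theorem 2.** Every $(\lambda_0,D_0)$-admissible pointwise layer of complexity $\kappa\ge2$ satisfies
$$\mathbb E[R_L]\le1+C_d\,\lambda_0W(\kappa W)^{d-1}\sum_{\ell=0}^{L-1}(C_dD_0q)^\ell.$$

The proof of (1) in [4] follows the length of the image of a path through the layers. We follow the sum of the diameters of the images of all regions. The edges created by one layer within a region lie on about $(\kappa W)^{d-1}$ lines. These lines depend on the layer, so (ii) cannot be applied to them directly. Lemma 2 removes this dependence.

### 3.3 Growth Rate

Let $\Gamma$ be the supremum of $\limsup_{L\to\infty}\mathbb E[R_L]^{1/L}$ over all pointwise layers of width $W$ and complexity $\kappa$ that are $(\lambda_0,D_0)$-admissible for some finite $\lambda_0$. Theorems 1 and 2, together with $1\le R_L\le(\kappa W)^{dL}$, determine $\Gamma$.

**Corollary 1.** For $\kappa\ge4$, and up to factors that depend only on $d$,
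$$\Gamma\asymp\max\Big\{1,\ \min\big\{D_0(\kappa W)^{d-1}\sqrt{\log W},\ (\kappa W)^d\big\}\Big\}.$$

We draw three consequences.

- For $D_0=1$, the assumptions of [4] reduce the worst-case rate $(\kappa W)^d$ by one dimension, apart from the factor $\sqrt{\log W}$. This factor is unavoidable for $d\ge2$, whereas (1) shows that it is absent for paths.
- The expected knot density is bounded uniformly in depth as soon as $D_0<1$. The corresponding threshold for regions is of order $1/q$.
- The bound $(\kappa W)^d$ treats width and activation complexity alike. Under admissibility, width is the stronger of the two.

## 4 Exponential Growth in Other Settings

The proofs for this section are in Appendix C.

### 4.1 Growth with High Probability

For $D_0=1$, the expectation in Theorem 1 comes from a rare event. The exponent $d-1$ can also be reached by typical realizations.

**Theorem 3.** Let $\kappa\ge3$ and $0<\varepsilon<1$. There is a $(\kappa,1)$-admissible pointwise layer of complexity $\kappa$, in which only the biases are random, such that, for all $L$,
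$$\mathbb P\left[\rho_L\ge\Big((\kappa-2)\Big\lfloor\frac{W-1}{d-1}\Big\rfloor\Big)^{(d-1)L}\right]\ge(1-\varepsilon)^L.$$

The admissibility constants do not depend on $\varepsilon$. At any prescribed depth, the probability can thus be made arbitrarily close to 1, while the expected knot density along every path stays at most $\kappa WL$.

### 4.2 ReLU NNs

**Proposition 1.** Let $W\ge3d$. There is a $(4/\pi,1)$-admissible ReLU layer such that $\mathbb E[\rho_L]\ge(c_dW^{d-3/2})^L$ for all $L$.

For large enough width, the growth is exponential already in the plane.

### 4.3 Bivariate Activations with Gaussian Parameters

The preceding examples use dependent neurons. In the last one, all weights and biases are independent Gaussians. The activation acts on pairs of pre-activations, as GroupSort with group size 2 does.

**Proposition 2.** Let $W=d$ and $K\ge2$ be even, and let $0<\varepsilon<1$. There are $s>0$ and a CPWL map $\sigma\colon\mathbb R^2\to\mathbb R^2$, whose components have at most $\kappa=2K+4$ convex linear regions, with the following property. Consider the layer that applies $\sigma$ to consecutive pairs of coordinates of $Ax+b$, with independent $\mathcal N(0,s^2)$ weights and $\mathcal N(0,1)$ biases. It is $(\varepsilon,\varepsilon)$-admissible and, with probability at least $(1-\varepsilon)^L$, the NN $F_L$ has at least $K^{dL}$ affine pieces on $[-1,1]^d$.

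The deterministic maximum for this architecture is at most $\kappa^{dL}$. For general activations, admissibility therefore does not lower the exponent of $\kappa$, however small $\lambda_0$ and $D_0$ are.

## 5 Conclusion

The linear bound of [4] is specific to paths. Under the same assumptions, the expected number of regions can be exponential in depth in every dimension $d\ge2$. For pointwise activations with $\kappa\ge4$, we have determined the largest growth rate up to a factor that depends only on $d$.

Some gaps remain. For $D_0=1$, our bounds differ by a factor $\sqrt{\log W}$ when $\kappa=3$, and by a factor $\sqrt{W\log W}$ for ReLU layers. We also do not know whether the logarithmic factor can be attained with high probability.

# Appendices

## A Proofs for Section 2

### A.1 Proof of Lemma 1

The case $m=0$ is trivial. Let $m\ge1$, $M=m+1$, and $\varphi_j=\pi j/M$. Expand $k/n=\sum_{j=1}^m\epsilon_j2^{-j}$ with $\epsilon_j\in\{0,1\}$, and set
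$$\alpha_k=-\sum_{j=1}^m\epsilon_j2^{-j}\cot\varphi_j.$$
The left endpoint of $I_k(y)$ is then $\sum_j\epsilon_j2^{-j}(1-y\cot\varphi_j)$.

Write $y=\tan\varphi$ with $0<\varphi<\pi$, and choose $i\in\{1,\ldots,m\}$ with $|\varphi_i-\varphi|\le\pi/M$. Grouping the intervals according to their first $i-1$ digits gives
$$\mu(y)\le2^{i-1}\Big(\sum_{j=i}^m2^{-j}|1-y\cot\varphi_j|+2^{-m}\Big).\tag{2}$$

Let $j\ge i$ and $\nu=j-i+1$. Since $|\varphi_j-\varphi|\le\pi\nu/M$ and $\sin\varphi_j\ge2/M$, we have $\sin\varphi\le3\nu\sin\varphi_j$. Hence
$$|1-y\cot\varphi_j|=\frac{|\sin(\varphi_j-\varphi)|}{\sin\varphi_j\,|\cos\varphi|}\le\frac{3\pi\nu^2}{M\sin\varphi\,|\cos\varphi|}.$$
For the last term of (2), the inequality $\sin\varphi\le\pi-\varphi\le\pi(M-i+1)/M$ gives
$$2^{i-M}\le\frac1{M-i+1}\le\frac\pi{M\sin\varphi}.$$
Finally, $\sum_{\nu\ge1}\nu^22^{-\nu}=6$ and $(\sin\varphi\,|\cos\varphi|)^{-1}=|y|+|y|^{-1}$. Thus (2) yields the claim with the constant $19\pi<60$. ∎

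### A.2 Proof of Lemma 2

In this proof, $c$ and $C$ depend only on $e$. Parameterize the segment as $\gamma(t)=x_0+tu$ for $t\in I$, with $\|u\|=1$ and $|I|\le2$.

**Step 1: Reductions.** We discard the components with $\langle w_k,u\rangle=0$. This leaves the length unchanged and does not increase the integral. We then normalize so that $\|w_k\|=1$.

After a possible change of sign, each $w_k$ has a coordinate that is at least $e^{-1/2}$. This splits the components into at most $e$ classes. Length is subadditive over the classes, so we may assume that there is only one. Then
$$\sin\angle(w_k,w_l)=\tfrac12\|w_k-w_l\|\,\|w_k+w_l\|\ge e^{-1/2}\|w_k-w_l\|.\tag{3}$$

Put $s_k=|\langle w_k,u\rangle|$, $G=\|Df\|_{\mathrm F}$, and $v=\|(f\circ\gamma)'\|$. Outside null sets, which we ignore,
$$G(x)^2=\sum_k\phi_k'(\langle w_k,x\rangle)^2,\qquad v(t)^2=\sum_ks_k^2\,\phi_k'(\langle w_k,\gamma(t)\rangle)^2.$$
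If $\tau=\langle w_k,\gamma(t)\rangle$ with $t\in I$ and $v(t)>0$, define
$$h_k(\tau)=\frac{v(t)}{s_k},\qquad a_k(\tau)=\frac{\phi_k'(\tau)^2}{h_k(\tau)^2}.$$
For all other $\tau$, set $h_k(\tau)=1$ and $a_k(\tau)=0$. These functions take finitely many values, and $a_k$ vanishes outside $[-1,1]$. Since $|d\tau|=s_k\,dt$,
$$\sum_ka_k(\langle w_k,\gamma(t)\rangle)\le1,\qquad\operatorname{len}(f\circ\gamma)=\sum_k\int a_kh_k\,d\tau.\tag{4}$$

**Step 2: Non-concentration.** We claim that, for every $k$, $\tau$, and $r>0$,
$$\sum_{l:\,\|w_l-w_k\|\le r}\ \int_{\tau-2r}^{\tau+2r}a_l(\tau')\,d\tau'\le8r.\tag{5}$$
Substitute $\tau'=\langle w_l,\gamma(t)\rangle$, with Jacobian $s_l\le s_k+r$. Only the parameters $t\in I$ with $|\langle w_k,\gamma(t)\rangle-\tau|\le3r$ contribute, and they form a set of measure at most $\min\{2,6r/s_k\}$. By (4), the sum is at most $(s_k+r)\min\{2,6r/s_k\}\le8r$.

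**Step 3: Overlap estimate.** Let $0\le b_k\le a_k$ be measurable and put $N(x)=\sum_kb_k(\langle w_k,x\rangle)$. We show that
$$\int_{2B}N^2\le C\log W\sum_k\int b_k.\tag{6}$$
The left side is $\sum_{k,l}X_{kl}$, where
$$X_{kl}=X_{lk}=\int_{2B}b_k(\langle w_k,x\rangle)\,b_l(\langle w_l,x\rangle)\,dx.$$
By (4), we have $\sum_{l:\,w_l=w_k}b_l\le1$. The pairs with $w_l=w_k$ therefore contribute at most $C\sum_k\int b_k$.

Every other pair has a unique scale $r\in2^{\mathbb Z}$ with $r/2<\|w_k-w_l\|\le r$. On $2B$, the two inner products differ by at most $2r$. Taking them as coordinates and using (3), we get
$$X_{kl}\le\frac Cr\int b_k(\tau)\int_{\tau-2r}^{\tau+2r}b_l(\tau')\,d\tau'\,d\tau.$$
By (5), for fixed $k$ and $r$, the sum of $X_{kl}$ over all $l$ at scale $r$ is at most $C\int b_k$.

It remains to limit the number of scales. Let $n_k(r)=\#\{l:\|w_l-w_k\|\le r\}$. By symmetry, and at the cost of a factor 2, we keep only the pairs for which $n_k(r/4)\le n_l(r/4)$. The balls of radius $r/4$ around $w_k$ and $w_l$ are disjoint and lie within distance $2r$ of $w_k$. For a retained pair, it follows that
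$$n_k(2r)\ge2\,n_k(r/4).$$
Since $n_k$ is nondecreasing with values in $[1,W]$, telescoping gives
$$\prod_{r\in2^{\mathbb Z}}\frac{n_k(2r)}{n_k(r/4)}\le W^3.$$
Thus at most $3\log_2W$ scales occur for each $k$, which proves (6).

**Step 4: Summation over heights.** For $j\in\mathbb Z$, let $N_j$ be the function $N$ associated with $b_k=a_k\mathbb 1\{2^j\le h_k<2^{j+1}\}$. Every hyperplane that meets $B$ cuts $2B$ in a section of volume at least $c$, so $\int_{2B}N_j\ge c\sum_k\int b_k$. With $M=C\log W$, (4) and (6) give
$$\int_{2B}N_j^2\le M\int_{2B}N_j,\qquad\operatorname{len}(f\circ\gamma)\le CJ,\qquad\text{where }J=\int_{2B}\sum_j2^jN_j<\infty.$$
The definition of $a_k$ also gives $\sum_j4^jN_j\le G^2$.

Fix $x$. If $G(x)=0$, all $N_j(x)$ vanish. Otherwise, let $\theta=G(x)/\sqrt M$. Then
$$\sum_{2^j>\theta}2^jN_j\le G^2/\theta=\sqrt M\,G.$$
The inequality $N_j\le N_j^2/(2M)+M/2$ gives
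$$\sum_{2^j\le\theta}2^jN_j\le\frac1{2M}\sum_j2^jN_j^2+\sqrt M\,G.$$
We add these bounds and integrate to obtain $J\le J/2+2\sqrt M\int_{2B}G$. Hence $J\le4\sqrt M\int_{2B}G$. ∎

## B Proofs for Section 3

### B.1 A Branching Lemma

A *coordinate cube* is a set $\{x\in[0,1]^W:x_k=0\text{ for }k\notin\mathcal J\}$ with $|\mathcal J|=d$. The domain $\Omega$ is one of them.

Let $A\in\mathbb R^{d\times W}$ and $b\in\mathbb R^d$ have independent standard Gaussian entries. Independently, let $\xi$ equal 1 with probability $p$ and 0 otherwise.

**Lemma 3.** Let $\Phi\colon\mathbb R^d\to\mathbb R^W$ be CPWL. Suppose that $[-1,1]^d$ contains $N$ parallelepipeds with disjoint interiors, each of which $\Phi$ maps affinely onto a coordinate cube. Then, on any coordinate cube, a composition of $L$ independent copies of $x\mapsto\xi\,\Phi(Ax+b)$ has on average at least $(c_dpN)^L$ distinct affine pieces.

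*Proof.* For a coordinate cube $T$, the event $AT+b\supseteq[-1,1]^d$ involves only $b$ and $d$ columns of $A$. Its probability $\beta_d$ depends only on $d$. It is positive because the event holds when these columns are close to $4\,\mathrm{Id}$ and $b$ is close to $(-2,\ldots,-2)$.

We define a family of parallelepipeds by induction, starting from the given cube. Suppose that $F_{\ell-1}$ maps a member $P$ of generation $\ell-1$ affinely onto a coordinate cube $T$. Given the first $\ell-1$ layers, with probability $p\beta_d$ the next one has $\xi=1$ and $AT+b\supseteq[-1,1]^d$. In that case, we pull back the $N$ parallelepipeds to $P$. They are the children of $P$, and $F_\ell$ maps each of them affinely onto a coordinate cube.

Generation $L$ has expected size $(p\beta_dN)^L$, and its members have disjoint interiors. The affine piece of a member is injective, and its range determines the coordinate cube. The member is the preimage of that cube under the piece. Distinct members therefore carry distinct pieces. ∎

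### B.2 Proof of Theorem 1

**Construction.** Let $K$ be the largest even integer with $K\le\kappa-2$, and let $n=2^m$ satisfy $n\le W/d<2n$. Then
$$nK\ge\frac{\kappa W}{5d},\qquad m+1\ge c_d\log W.\tag{7}$$
Take the numbers $\alpha_k$ of Lemma 1, and choose $0<\delta\le1/2$ with $\delta\max_k|\alpha_k|\le1/(16n)$. For $z\in\mathbb R^d$, $i\in\mathbb Z/d\mathbb Z$, and $0\le k<n$, define
$$t_{i,k}(z)=n\Big(\frac{z_i}\delta-\alpha_kz_{i+1}\Big)-k,\qquad\Phi_{i,k}(z)=\mathrm{sw}_K\big(2t_{i,k}(z)\big).$$
The other $W-dn$ components of $\Phi$ are zero. The layer $f(x)=\xi\,\Phi(Ax+b)$ is pointwise and has complexity $\kappa$.

**Regions.** Fix indices $k_1,\ldots,k_d$. By the choice of $\delta$, the affine map $z\mapsto(t_{i,k_i}(z))_i$ is invertible, and the preimage $Z$ of $[0,\frac12]^d$ lies in $[-2\delta,2\delta]^d\subseteq[-1,1]^d$. On $Z$,
$$|t_{i,k}-t_{i,k_i}-(k_i-k)|=n|\alpha_k-\alpha_{k_i}|\,|z_{i+1}|\le\tfrac14.$$
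For $k\ne k_i$, this places $t_{i,k}$ outside $[0,\frac12]$, so $\Phi_{i,k}$ vanishes on $Z$.

Consequently, $Z$ splits into $K^d$ parallelepipeds, each mapped affinely onto the coordinate cube with index set $\{(i,k_i)\}_i$. Different choices of indices give disjoint sets $Z$. Lemma 3 applies with $N=(nK)^d$ and yields
$$\mathbb E[\rho_L]\ge\big(c_d\,p\,(nK)^d\big)^L.\tag{8}$$

**Assumption (i).** After normalization, each wall has the form $\langle a,x\rangle+b'=\text{const}$, where the vector $a$ and the scalar $b'$ are independent standard Gaussians. As in [4, Section 4.2], we condition on $a$. The wall meets a segment $[x,x']$ with probability at most
$$\frac{\mathbb E|\langle a,x'-x\rangle|}{\sqrt{2\pi}}=\frac{\|x'-x\|}\pi,$$
and almost surely does not contain it. A neuron has fewer than $\kappa$ walls, so (i) holds with $\lambda_0=\kappa/\pi$.

**Assumption (ii).** Fix $x$ and a unit vector $u$. Let $z=Ax+b$, $\dot z=Au$, and $s=(1+\|x\|^2)^{1/2}\ge1$. The pairs $(z_i,\dot z_i)$ are independent centered Gaussian vectors, with variances $s^2$ and $1$. Gaussian regression gives
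$$\mathbb E\big[|\dot z_i|\,\big|\,z\big]\le1+|z_i|/s.$$

Let $\nu(t,y)=\#\{k:t/\delta\in I_k(y)\}$. Almost surely, the derivative of the $i$th group of $n$ neurons has norm at most
$$\xi\,\frac{2nK}\delta\,\big(|\dot z_i|+|\dot z_{i+1}|\big)\sqrt{\nu(z_i,z_{i+1})}.\tag{9}$$
The function $\nu(\cdot,y)$ has integral $\delta$, and its support has measure $\delta\mu(y)$. By the Cauchy–Schwarz inequality,
$$\int\sqrt{\nu(t,y)}\,dt\le\delta\sqrt{\mu(y)}.$$

The conditional mean of $|\dot z_i|+|\dot z_{i+1}|$ is at most $2(1+|z_i|/s)(1+|z_{i+1}|/s)$. The density of $z_i$ at $t$, multiplied by $1+|t|/s$, is at most $1/s$. We integrate first over $z_i$ and write $z_{i+1}=sg$, with $g$ standard Gaussian. By Lemma 1, the expectation of (9) is at most
$$\frac{4pnK}s\,\mathbb E\Big[(1+|g|)\sqrt{\mu(sg)}\Big]\le\frac{4\sqrt{60}\,pnK}{\sqrt{s(m+1)}}\,\mathbb E\Big[(1+|g|)\sqrt{|g|+|g|^{-1}}\Big].$$
The last expectation is finite. Summing over $i$ gives, uniformly in $x$ and $u$,
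$$\mathbb E\|D_uf(x)\|\le\frac{C_d\,pnK}{\sqrt{m+1}}.$$
Assumption (ii) therefore holds for $p=\min\{1,\ D_0\sqrt{m+1}/(C_dnK)\}$. Inserting this value in (8) and using (7) completes the proof. ∎

### B.3 Proof of Theorem 2

We build convex partitions $\mathcal P_\ell$ of $\Omega$ on whose regions $F_\ell$ is affine, starting from $\mathcal P_0=\{\Omega\}$. Let
$$\Sigma_\ell=\sum_{P\in\mathcal P_\ell}\operatorname{diam}F_\ell(P),\qquad\Sigma_0=\sqrt d.$$

Condition on the first $\ell-1$ layers and write $f=f_\ell$. For $P\in\mathcal P_{\ell-1}$, let $T=F_{\ell-1}(P)$ and $\Delta=\operatorname{diam}T$. If $\Delta=0$, we keep $P$, which contributes nothing to $\Sigma_\ell$. Otherwise, let $V$ be the affine hull of $T$, of dimension $e\in\{1,\ldots,d\}$. Choose, independently of $f$, a cube $U\subset V$ of side $2\Delta$ that contains $T$.

The walls of $f|_V$ cut $U$ into polytopes $Q$. We replace $P$ by those sets $P\cap F_{\ell-1}^{-1}(Q)$ that are $d$-dimensional. This defines $\mathcal P_\ell$.

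**Number of regions.** Insert the walls one at a time. A wall that meets the interior of $U$ is cut by the others into at most $\sum_{j<e}\binom{\kappa W-1}j\le(\kappa W)^{d-1}$ parts [17]. It adds at most that many polytopes.

Such a wall strictly separates two opposite vertices of $U$, so it produces a knot on one of the $2^{e-1}$ main diagonals. By (i), the expected number of these walls is at most $C_d\lambda_0W\Delta$. Summing over $P$ gives
$$\mathbb E|\mathcal P_\ell|\le\mathbb E|\mathcal P_{\ell-1}|+C_d\lambda_0W(\kappa W)^{d-1}\,\mathbb E[\Sigma_{\ell-1}].\tag{10}$$

**Diameters.** The map $f$ is affine on $Q$, and the edge graph of $Q$ is connected. Hence $\operatorname{diam}f(Q)$ is at most the total length of the images of the edges of $Q$.

Let $\mathcal H$ consist of the walls of $f|_V$ and the facet hyperplanes of $U$, so that $|\mathcal H|\le3\kappa W$. Call a *basis* a set of $e-1$ members of $\mathcal H$ with independent normals. Each basis defines a line, which for $e=1$ is $V$ itself.

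Consider the members of $\mathcal H$ that contain a given edge. By deletion and restriction [17], they form at most as many regions as they have subsets with independent normals. Each such subset extends to a basis whose line contains the edge. The number of polytopes that share the edge is therefore at most $2^{e-1}$ times the number of these bases. It follows that
$$\sum_Q\operatorname{diam}f(Q)\le2^{e-1}(3\kappa W)^{e-1}\sup_\gamma\operatorname{len}(f\circ\gamma),$$
where $\gamma$ ranges over the segments in $U$.

We apply Lemma 2, rescaled to the ball of $V$ circumscribed about $U$. It bounds the supremum by $C_d\Delta\sqrt{\log W}$ times the mean of $\|D(f|_V)\|_{\mathrm F}$ over the concentric ball of twice the radius. This ball does not depend on $f$. For an orthonormal basis $u_1,\ldots,u_e$ of the directions of $V$, we have $\|D(f|_V)\|_{\mathrm F}\le\sum_i\|D_{u_i}f\|$. By (ii) and Tonelli's theorem, the mean has expectation at most $eD_0$. Summing over $P$ gives
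$$\mathbb E[\Sigma_\ell]\le C_dD_0q\;\mathbb E[\Sigma_{\ell-1}].\tag{11}$$
Since $R_L\le|\mathcal P_L|$, the theorem follows from (10) and (11). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3

**Construction.** Let $K=\kappa-2$ and $n=\lfloor(W-1)/(d-1)\rfloor$. Choose disjoint sets $G_2,\ldots,G_d\subseteq\{2,\ldots,W\}$ of size $n$ with $i\in G_i$. Define a linear map $y\colon\mathbb R^W\to\mathbb R^d$ by $y_1=x_1$ and $y_i=\sum_{k\in G_i}x_k$. It identifies $\Omega$ with $[0,1]^d$. Set
$$a=1-\frac\varepsilon2,\qquad\eta=\frac\varepsilon{4dnK},\qquad Q=[0,a]\times[0,\eta]^{d-1}.$$
Let $b$ be uniform on $[0,1]$. For $0<\delta\le\varepsilon/2$, put
$$z_1=\frac{y_1-b}\delta,\qquad z_i=z_1-1+\frac{2y_i}\eta\quad(2\le i\le d).$$
The first neuron is $a\,\mathrm{sw}_1(z_1)$. The neurons in $G_i$ are $(-1)^{kK}\eta\,\mathrm{sw}_K(nz_i-k)$ for $0\le k<n$, and their sum is $\eta\,\mathrm{sw}_{nK}(z_i)$. All other neurons are zero.

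**Admissibility.** Each nonzero neuron has the form $\phi(\langle v,x\rangle-b)$ with deterministic $\phi$ and $v$. The first has $\|v\|=1$, and the others have $\|v\|^2=1+4n\delta^2/\eta^2$. We choose $\delta$ so small that $\|v\|\le\kappa/(\kappa-1)\le2$.

Each wall meets a segment with probability at most $\|v\|$ times its length. This gives (i) with $\lambda_0=\kappa$. The expected absolute directional derivative of a neuron is at most $\|v\|$ times the total variation of $\phi$. Summing over the neurons gives
$$\mathbb E\|D_uf(x)\|\le a+2(d-1)nK\eta\le1.$$

**Regions.** We have $y\circ f=g\circ y$, where
$$g=\big(a\,\mathrm{sw}_1(z_1),\ \eta\,\mathrm{sw}_{nK}(z_2),\ \ldots,\ \eta\,\mathrm{sw}_{nK}(z_d)\big).$$
With probability at least $1-\varepsilon$, we have $b\le a-\delta$. The parallelepiped $\{y:z\in[0,1]^d\}$ then lies in $Q$, because $y_1=b+\delta z_1$ and $y_i=\eta(z_i-z_1+1)/2$. It splits into $(nK)^{d-1}$ parallelepipeds that $g$ maps affinely onto $Q$.

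If this happens in all $L$ layers, then $y\circ F_L$ maps $(nK)^{(d-1)L}$ distinct parallelepipeds of $\Omega$ affinely onto $Q$. An invertible affine map determines the preimage of $Q$, so the corresponding affine pieces are distinct. ∎

### C.2 Proof of Proposition 1

Let $n$ be the largest even integer with $d(n+1)\le W$, so that $n\ge W/(3d)$. Label $d(n+1)$ of the coordinates by pairs $(i,k)$ with $1\le i\le d$ and $0\le k\le n$, where the first $d$ coordinates receive the labels $(i,0)$. Define $h\colon\mathbb R^d\to\mathbb R^W$ and a linear map $S\colon\mathbb R^W\to\mathbb R^W$ by
$$h_{i,k}(z)=\mathrm{ReLU}(nz_i-k),\qquad(Sx)_{i,k}=x_{i,k-1}-2x_{i,k}+x_{i,k+1}\quad(k\text{ odd}),$$
where the restriction to odd $k$ concerns only $S$. All remaining components are zero. Then $\|S\|\le4$, and $S$ maps $\Omega$ bijectively onto a coordinate cube.

With $A$, $b$, and $\xi$ as in Appendix B.1, let $f(x)=\xi\,h(ASx+b)$. The wall estimate of Appendix B.2 gives (i) with $\lambda_0=4/\pi$. Moreover,
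$$\mathbb E\|D_uf(x)\|\le p\,n\sqrt{n+1}\;\mathbb E\|ASu\|\le4pW^{3/2},$$
so (ii) holds with $D_0=1$ for $p=1/(4W^{3/2})$.

For odd $k$, the component $(i,k)$ of $\Phi=S\circ h$ is the hat function of height 1 supported on $k-1\le nz_i\le k+1$. Thus $\Phi$ maps each of the $n^d$ grid cubes of $[0,1]^d$ affinely onto a coordinate cube. The map $S\circ F_L$ equals $S$ followed by $L$ independent copies of $x\mapsto\xi\,\Phi(Ax+b)$. It has no more affine pieces than $F_L$, so Lemma 3 gives $\mathbb E[\rho_L]\ge(c_dpn^d)^L$. ∎

### C.3 Proof of Proposition 2

Let
$$\psi(t,t')=\min\big\{\mathrm{sw}_K(t),\ \max\{0,\min\{1+t',2-t'\}\}\big\}.$$
This function equals $\mathrm{sw}_K(t)$ on $[0,1]^2$ and vanishes outside $[0,1]\times[-1,2]$. Within this rectangle, it is a minimum of four affine functions over each of the $K/2$ teeth. It therefore has at most $2K+4$ convex linear regions. For $0<\delta\le1$, set
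$$\sigma(z_1,z_2)=\big(2\psi(z_1/\delta,z_2/\delta)-1,\ 2\psi(z_2/\delta,z_1/\delta)-1\big).$$
The resulting activation on $\mathbb R^d$ maps each of the $K^d$ grid cubes of $[0,\delta]^d$ affinely onto $[-1,1]^d$.

A square Gaussian matrix is almost surely invertible. We can therefore fix $s$ so large that $A[-1,1]^d+b\supseteq[0,1]^d$ with probability at least $1-\varepsilon$. If this holds in every layer, the argument of Appendix C.1 gives $K^{dL}$ distinct affine pieces.

It remains to choose $\delta$. The implied constants below depend only on $d$, $K$, and $s$. The derivative of $\sigma$ is $O(1/\delta)$ on a set of area $O(\delta^2)$ and zero elsewhere. A pair of biases has bounded density and is independent of $A$, so $\mathbb E\|D_uf(x)\|=O(\delta)$ uniformly in $x$ and $u$.

Each component of $\sigma$ is locally affine outside finitely many segments of total length $O(\delta)$. A planar segment of length $r$, translated by a pair of biases, meets a fixed segment of length $r'$ with probability at most $rr'/(2\pi)$, and almost surely in at most one point. Conditioning on $A$ then shows that the expected knot density of each neuron is $O(\delta)$. For small enough $\delta$, both bounds are at most $\varepsilon$. ∎
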